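# A Short Analysis of Finite-State Affine Monotonic Models by Averaged Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two main results of Bertsekas on affine monotonic dynamic programming. The model has finitely many states, nonnegative costs and matrices, and at least one contractive policy. The first result says that the optimal cost over the contractive policies is the largest finite nonnegative solution of Bellman's equation, and that value iteration converges to it from above. We derive it from two observations. A nonnegative vector that the Bellman mapping strictly reduces in every component dominates the cost of a contractive policy, and moving halfway from such a vector to its image preserves the strict reduction. The proof needs no perturbed problems, Perron–Frobenius theory, or policy iteration, and it allows arbitrary control sets. The second result gives uniqueness of the solution and convergence of value and policy iteration, under a compactness condition and an infinite cost condition on noncontractive policies. We obtain it by intersecting a nested sequence of compact sets of policies.

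## I. Introduction

We consider the finite-state affine monotonic model of dynamic programming (DP for short) studied by Bertsekas [1]. A stationary policy $\mu$ acts on cost vectors by $T_\mu J=b_\mu+A_\mu J$, where the vector $b_\mu$ and the matrix $A_\mu$ are nonnegative. Bellman's equation is $J=TJ$, where $TJ=\inf_\mu T_\mu J$. Since $A_\mu$ need not be substochastic, the model covers multiplicative and risk-sensitive exponential costs, as well as stochastic shortest path (SSP) problems with nonnegative costs. A policy is *contractive* if $A_\mu^k\to0$, and one such policy is assumed to exist.

The paper [1] has two main results, both proved there under compactness and continuity conditions on the controls. Its Prop. 6 identifies the largest finite nonnegative fixed point of $T$ as $\hat J$, the optimal cost over the contractive policies. It also gives convergence of value iteration (VI) from above and an optimality condition. Its Prop. 3 adds an infinite cost condition on noncontractive policies. It concludes that the unrestricted optimal cost $J^*$ is the only such fixed point, and that both VI and policy iteration (PI) converge. We prove every assertion of these two propositions. For the first we need neither compactness nor continuity, and for the second we need only the compactness.

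These results descend from the SSP analyses of Bertsekas and Tsitsiklis [2] and Bertsekas and Yu [3]. Abstract versions appear in [4] and in Chapter 3 of [5]. For finite control sets there are linear programming treatments of optimization over transient or proper policies, by Hordijk and Kallenberg [6] and by Guillot and Stauffer [7]. The recent order-theoretic analysis of Peng, Stachurski, and Yang [8] requires every policy mapping to be globally stable, which in the present model excludes noncontractive policies.

The proofs of $\hat J=T\hat J$ known to us at the generality of [1] proceed by perturbation. In [1], one first establishes the infinite cost theorem, through a study of VI from zero, a uniqueness argument, and a limit point analysis of PI. One then adds $\delta>0$ to all costs, checks the infinite cost condition by the Perron–Frobenius theorem, solves each perturbed problem, and lets $\delta\downarrow0$. For SSP problems with nonnegative additive costs, Bertsekas [9] carries out the perturbation without compactness. That version allows nonstationary proper policies and relies on the general theory of nonnegative cost DP.

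Our proof replaces this chain by one monotone sequence, and solves no auxiliary optimization problem. If $J\le TJ$, then $J$ lies below $\hat J$. If $TJ$ is strictly smaller than $J$ in every component, then $J$ lies above $\hat J$. The iteration $J\mapsto\frac12(J+TJ)$ keeps the second property at every step, and its limit has the first. The limit is therefore $\hat J$.

The contribution is this use of averaging, and the individual ingredients are known. The averaged iteration is that of Mann [10] and Krasnosel'skii [11], and is related to Schweitzer's transformation for average cost problems [12]. The test for contractiveness in Prop. 1(b) is the classical bound of Collatz [13]. Strict inequalities between a vector and its image also serve as certificates in the strategy iteration of Gawlitza and Seidl [14]. Once $\hat J=T\hat J$ is known, we deduce VI convergence and the optimality condition as in [1] and [4].

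In the infinite cost case we shorten the argument of [1] rather than replace it. We apply the nested level sets of its Prop. 1(b) to whole policies, which gives an optimal policy at once. Convergence of PI then follows from the standard fact that PI is at least as fast as VI (see, e.g., [8], Prop. 2.3). None of the cited results is assumed in our proofs.

Section II describes the model and proves the two comparisons with $\hat J$. Section III treats the general case, and Section IV the infinite cost case.

As for notation, $\mathbb R^n_+$ is the set of vectors with finite nonnegative components, and $e$ is the vector of all ones. Inequalities, limits, and infima of vectors are taken componentwise. We write $J\ll J'$ when $J(i)<J'(i)$ for *every* $i$.

## II. Problem Formulation

The states are $1,\ldots,n$, and each state $i$ has a nonempty control set $U(i)$. For $u\in U(i)$ we are given real numbers $b(i,u)\ge0$ and $A_{ij}(u)\ge0$, $j=1,\ldots,n$. Let $\mathcal M=U(1)\times\cdots\times U(n)$. For $\mu\in\mathcal M$, let $b_\mu$ have components $b(i,\mu(i))$ and let $A_\mu$ have entries $A_{ij}(\mu(i))$. Define

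$$T_\mu J=b_\mu+A_\mu J\quad(J\in\mathbb R^n),\qquad TJ=\inf_{\mu\in\mathcal M}T_\mu J\quad(J\in\mathbb R^n_+).$$

These mappings are monotone and take $\mathbb R^n_+$ into itself, and each $T_\mu$ is continuous. The $i$th component of $T_\mu J$ involves only the control $\mu(i)$, so controls can be selected state by state.

Fix a terminal cost $\bar J\in\mathbb R^n_+$. A policy is a sequence $\pi=\{\mu_0,\mu_1,\ldots\}$ in $\mathcal M$. Its cost and the optimal cost are

$$J_\pi=\limsup_{k\to\infty}T_{\mu_0}\cdots T_{\mu_{k-1}}\bar J,\qquad J^*=\inf_\pi J_\pi,$$

and $\pi$ is optimal if $J_\pi=J^*$. We identify $\mu\in\mathcal M$ with the stationary policy $\{\mu,\mu,\ldots\}$ and write $J_\mu$ for its cost. By induction,

$$T_\mu^kJ=A_\mu^kJ+\sum_{m=0}^{k-1}A_\mu^mb_\mu. \tag{1}$$

### A. Contractive Policies

Let $\mathcal C$ be the set of contractive policies, that is, of $\mu\in\mathcal M$ with $A_\mu^k\to0$, and put

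$$\hat J=\inf_{\mu\in\mathcal C}J_\mu.$$

**Assumption 1.** *The set $\mathcal C$ is nonempty.*

Let $\mu\in\mathcal C$. If $x=A_\mu x$, then $x=A_\mu^kx\to0$, so $I-A_\mu$ is invertible. Its inverse is nonnegative, being the limit of $(I-A_\mu)^{-1}(I-A_\mu^k)=\sum_{m<k}A_\mu^m$. Equation (1) now gives

$$\lim_{k\to\infty}T_\mu^kJ=(I-A_\mu)^{-1}b_\mu=J_\mu,\qquad\forall\,J\in\mathbb R^n. \tag{2}$$

Thus $J_\mu$ belongs to $\mathbb R^n_+$ and is the only fixed point of $T_\mu$. If $J$ and $T_\mu J$ are comparable, the sequence in (2) is monotone. Hence, for $\mu\in\mathcal C$,

$$J\le T_\mu J\ \Rightarrow\ J\le J_\mu,\qquad\quad T_\mu J\le J\ \Rightarrow\ J_\mu\le T_\mu J. \tag{3}$$

Under Assumption 1, $\hat J$ is finite and $0\le J^*\le\hat J$.

**Proposition 1 (Comparison with $\hat J$).** *Let Assumption 1 hold, and let $J\in\mathbb R^n_+$.*

*(a) We have $\limsup_{k\to\infty}T^kJ\le\hat J$. In particular, $J\le TJ$ implies $J\le\hat J$.*

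*(b) If $TJ\ll J$, then $\hat J\le J$. More precisely, some $\mu$ satisfies $T_\mu J\ll J$, and every such $\mu$ is contractive with $J_\mu\le J$.*

*Proof.* (a) For each $\mu\in\mathcal C$ we have $T^kJ\le T_\mu^kJ\to J_\mu$. Taking the infimum over $\mathcal C$ gives the first claim. If $J\le TJ$, then $J\le T^kJ$ for all $k$, which gives the second.

(b) Choosing controls state by state, we find $\mu$ with $T_\mu J\ll J$. Any such $\mu$ satisfies $0\le A_\mu J\ll J$. Hence $J\gg0$, and $A_\mu J\le\rho J$ for some $\rho\in[0,1)$. It follows that $A_\mu^kJ\le\rho^kJ\to0$. Since $A_\mu^k\ge0$ and $J\gg0$, every entry of $A_\mu^k$ tends to zero. So $\mu\in\mathcal C$, and (3) gives $\hat J\le J_\mu\le J$. ∎

## III. Case of Unrestricted Noncontractive Policies

In this section the control sets are arbitrary, and nothing is assumed about the costs of noncontractive policies.

### A. Main Result

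The following is Prop. 6 of [1], with its compactness and continuity assumption removed.

**Proposition 2 (Largest Fixed Point, VI, and Optimality).** *Let Assumption 1 hold.*

*(a) The vector $\hat J$ is a fixed point of $T$ in $\mathbb R^n_+$, and every fixed point $J\in\mathbb R^n_+$ satisfies $J\le\hat J$.*

*(b) If $J\in\mathbb R^n_+$ and $J\ge\hat J$, then $T^kJ\to\hat J$.*

*(c) A contractive policy $\mu$ satisfies $J_\mu=\hat J$ if and only if $T_\mu\hat J=T\hat J$.*

*Proof.* (a) Take any $\nu\in\mathcal C$, and define a sequence in $\mathbb R^n_+$ by

$$V_0=(I-A_\nu)^{-1}(b_\nu+e),\qquad V_{k+1}=\tfrac12(V_k+TV_k). \tag{4}$$

We have $TV_0\le T_\nu V_0=V_0-e\ll V_0$. If $TV_k\ll V_k$, the midpoint $V_{k+1}$ lies strictly between these two vectors, so by monotonicity

$$TV_{k+1}\le TV_k\ll V_{k+1}\ll V_k. \tag{5}$$

By induction, $TV_k\ll V_k$ for all $k$. By (5) and Prop. 1(b), $V_k$ decreases to a limit $V\ge\hat J$.

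For every $\mu\in\mathcal M$ we have $2V_{k+1}-V_k=TV_k\le T_\mu V_k$, and in the limit $V\le T_\mu V$. Thus $V\le TV$, and Prop. 1(a) gives $V\le\hat J$. Also $TV\le TV_k\le V_k$ for all $k$, so $TV\le V$. We conclude that $\hat J=V=TV$. Every fixed point in $\mathbb R^n_+$ lies below $\hat J$ by Prop. 1(a).

(b) By part (a), $T^kJ\ge T^k\hat J=\hat J$ for all $k$. By Prop. 1(a), $\limsup_kT^kJ\le\hat J$.

(c) The only fixed point of $T_\mu$ is $J_\mu$. So $J_\mu=\hat J$ is equivalent to $T_\mu\hat J=\hat J$, and $\hat J=T\hat J$ by part (a). ∎

A standard shortest path example (see [5], Chapter 3) shows the roles of strictness and of averaging.

**Example 1 (A Full Step Can Destroy Strictness).** Take one state and two controls: *stay*, with $b=0$ and $A=1$, and *stop*, with $b=1$ and $A=0$. Then $TJ=\min\{J,1\}$. Only stopping is contractive, so $\hat J=1$. Every $J\in[0,1]$ is a fixed point, so the hypothesis of Prop. 1(b) cannot be weakened to $TJ\le J$. From $V_0=2$, ordinary VI moves to $1$, where strictness is lost and staying ties with stopping. Iteration (4) gives $V_k=1+2^{-k}$, where stopping is always the only minimizer.

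### B. Computational Consequences

The proof also constructs policies. For each $k$, choose $\nu_k$ with $T_{\nu_k}V_k\ll V_k$. Any policy that attains the infimum in $TV_k$ will do, when there is one. By Prop. 1(b), $\nu_k$ is contractive and

$$\hat J\le J_{\nu_k}\le V_k\downarrow\hat J.$$

Thus, under Assumption 1 alone, contractive stationary policies approximate $\hat J$ at all states simultaneously. If the control sets are finite, the convergent sequence $\{J_{\nu_k}\}$ takes finitely many values, so $J_{\nu_k}=\hat J$ for all large $k$. This recovers Prop. 5(d) of [1].

Moreover, by (3) and Prop. 2(a), $\hat J$ is the largest $J\in\mathbb R^n$ that satisfies the linear inequalities $J\le T_\mu J$, $\mu\in\mathcal M$. This is the linear programming characterization associated with Prop. 8 of [1].

## IV. Case Where Noncontractive Policies Have Infinite Cost

We now add two assumptions from [1], leaving out the continuity requirement that accompanies the first of them there.

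**Assumption 2 (Compactness).** *The sets $U(i)$ lie in a metric space $U$, and*

$$\Big\{u\in U(i)\ \Big|\ b(i,u)+\sum_{j=1}^nA_{ij}(u)J(j)\le\lambda\Big\}$$

*is compact for every state $i$, every $J\in\mathbb R^n_+$, and every $\lambda\in\mathbb R$.*

**Assumption 3 (Infinite Cost).** *If $\mu\notin\mathcal C$, then $\sum_{m=0}^\infty A_\mu^mb_\mu$ has an infinite component.*

Under Assumption 2, for $J,J'\in\mathbb R^n_+$ the set

$$\mathcal M(J,J')=\{\mu\in\mathcal M\mid T_\mu J\le J'\}$$

is a product of $n$ compact sets, so it is compact in $U^n$. In particular, the nonempty nested sets $\mathcal M(J,TJ+e/m)$, $m\ge1$, have a common point $\mu$, which satisfies $T_\mu J=TJ$. So the infimum defining $TJ$ is attained.

Under Assumption 3, for $J\in\mathbb R^n_+$ and $\mu\in\mathcal M$,

$$T_\mu J\le J\quad\Rightarrow\quad\mu\in\mathcal C\ \text{ and }\ J_\mu\le T_\mu J. \tag{6}$$

Indeed, (1) gives $\sum_{m<k}A_\mu^mb_\mu\le T_\mu^kJ\le J$ for all $k$. Hence $\mu\in\mathcal C$, and (3) applies. This is the argument of [1], Prop. 2(b).

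The PI algorithm starts from some $\mu^0\in\mathcal C$ and chooses $\mu^{k+1}$ so that $T_{\mu^{k+1}}J_{\mu^k}=TJ_{\mu^k}$. The next proposition contains Prop. 3 of [1], with the same labeling of parts.

**Proposition 3 (Unique Fixed Point, PI, VI, and Optimality).** *Let Assumptions 1–3 hold.*

*(a) The vector $J^*$ is the only fixed point of $T$ in $\mathbb R^n_+$.*

*(b) From any $\mu^0\in\mathcal C$, PI generates contractive policies with $J_{\mu^k}\downarrow J^*$. The sequence $\{\mu^k\}$ has limit points, and each of them is a contractive optimal policy.*

*(c) For every $J\in\mathbb R^n_+$, $T^kJ\to J^*$.*

*(d) For $\mu\in\mathcal M$, optimality is equivalent to $T_\mu J^*=TJ^*$.*

*(e) For $J\in\mathbb R^n_+$, $J\le TJ$ implies $J\le J^*$, and $J\ge TJ$ implies $J\ge J^*$.*

*Proof.* Let $L_k=T^k0$. This sequence is nondecreasing, and $L_k\le T_{\mu_0}\cdots T_{\mu_{k-1}}\bar J$ for every policy $\{\mu_0,\mu_1,\ldots\}$. Its limit $L$ therefore satisfies $L\le J^*\le\hat J$, and in particular is finite.

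The compact sets $\mathcal M(L_k,L)$ decrease with $k$. They are nonempty, because the infimum defining $TL_k$ is attained and $TL_k=L_{k+1}\le L$. Let $\mu^*$ be a common point. Letting $k\to\infty$ in $T_{\mu^*}L_k\le L$ gives $T_{\mu^*}L\le L$. By (6), $\mu^*$ is contractive and

$$\hat J\le J_{\mu^*}\le L\le J^*\le\hat J.$$

So all these vectors are equal. The five assertions now follow.

(c) We have $T^kJ\ge L_k\to J^*$, while $\limsup_kT^kJ\le\hat J=J^*$ by Prop. 1(a).

(a) By Prop. 2(a), $J^*=\hat J$ is a fixed point. By part (c), there is no other in $\mathbb R^n_+$.

(e) The sequence $\{T^kJ\}$ starts at $J$ and tends to $J^*$. It is nondecreasing in the first case and nonincreasing in the second.

(d) If $\mu$ is optimal, (1) gives $\sum_{m=0}^\infty A_\mu^mb_\mu\le J_\mu=J^*$, so $\mu\in\mathcal C$ by Assumption 3. If $T_\mu J^*=TJ^*$, then $T_\mu J^*=J^*$, so $\mu\in\mathcal C$ by (6). Thus either condition makes $\mu$ contractive, and their equivalence is Prop. 2(c).

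(b) If $\mu^k\in\mathcal C$, then $T_{\mu^{k+1}}J_{\mu^k}=TJ_{\mu^k}\le T_{\mu^k}J_{\mu^k}=J_{\mu^k}$. By (6), $\mu^{k+1}\in\mathcal C$ and $J_{\mu^{k+1}}\le TJ_{\mu^k}\le J_{\mu^k}$. By induction, all $\mu^k$ are contractive and

$$J^*\le J_{\mu^k}\le T^kJ_{\mu^0}.$$

Hence $J_{\mu^k}\downarrow J^*$ by part (c).

For $k\ge m$ we have $T_{\mu^k}J^*\le T_{\mu^k}J_{\mu^k}=J_{\mu^k}\le J_{\mu^m}$, so $\mu^k$ lies in the compact set $\mathcal M(J^*,J_{\mu^m})$. Therefore limit points exist, and each limit point $\bar\mu$ belongs to all of these sets. Letting $m\to\infty$ gives $T_{\bar\mu}J^*\le J^*$. By (6), $\bar\mu$ is contractive and $J_{\bar\mu}\le J^*$, so it is optimal. ∎

Unlike Prop. 2, this result fails for arbitrary control sets.

**Example 2 (Assumption 2 Cannot Be Omitted).** Take one state, $U(1)=(0,1]$, $b(1,u)=u$, and $A_{11}(u)=1-u$. Every stationary policy is contractive with cost $1$, so Assumptions 1 and 3 hold. However, $TJ=\min\{J,1\}$, whose fixed points fill $[0,1]$. The largest of them is $\hat J=1$, in agreement with Prop. 2.

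## V. Concluding Remarks

For finite-state affine monotonic models with a contractive policy, we have reduced the identity $\hat J=T\hat J$ to the two comparisons of Prop. 1 and the one-line induction (5). In [1] this identity rests on five earlier propositions, including the infinite cost theorem. Here it is independent of that theorem, and all that remains of the perturbation is the vector $e$ in the starting point $V_0$. Compactness enters only in Section IV, where VI starts from below and limits of policies are taken.

Finiteness of the state space is used in Prop. 1(b), to pass from $A_\mu J\ll J$ to a uniform factor $\rho<1$. We make no claim about infinite state spaces.
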